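# Submodularity at Group Scale: A Short Proof for Independent Seeds and a Counterexample for Joint Diffusion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing the most influential groups in a social network is the group analogue of influence maximization. The main theorem of Eftekhar, Ganjali and Koudas states that the final influence in their coarse-grained group diffusion model (CGD) is submodular. Their proof takes the seed groups to act independently, so that their effects add up, capped at 1. Their algorithm diffuses all seeds jointly.

In this paper, we (1) prove the theorem for independent seeds, together with monotonicity and for arbitrarily overlapping groups, from one telescoping identity, and (2) show on a four-person network that the theorem is false for joint diffusion. For joint diffusion, we then (3) restore the theorem under synchronous updates by changing one coefficient of the update rule, and (4) show that, at convergence, the original influence is within a factor $1-\kappa$ of the corrected one, provided the transmission coefficients entering each group sum to at most $\kappa<1$.

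**Keywords:** Influential Groups, Group Diffusion, Submodularity, Social Networks

## 1. INTRODUCTION

An innovation spreads through a social network from its first adopters, and the choice of these adopters determines how far it goes. Guarantees for making this choice usually rest on submodularity: a new seed should be worth no more when more seeds are already present [6].

Eftekhar, Ganjali and Koudas [5] study the case where the seeds are groups, such as the audience of a billboard. Their CGD model records only the active fraction of each group. Their main theorem [5, Theorem 5] asserts that its final influence is submodular. Their proof rests on a premise, which we call *independent seeds*: adding a seed $g$ increases each final fraction by the amount that $g$ achieves alone, up to a cap of 1.

Given this premise, their argument has three steps: monotonicity, a reduction from the final influence to single groups, and a comparison of capped increments. The first two are asserted without proof. The reduction needs one, since for overlapping groups the final influence is an alternating sum of products. We replace all three steps by one identity that has only non-negative terms.

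The premise does not follow from the update rule of CGD when the seeds diffuse together, as they do in Algorithm 1 of [5].

**Example 1.** Suppose that a group $Y$ transmits at full strength to a group $Z$. If $Y$ becomes active all at once, it activates all of $Z$. If it becomes active in two halves, each half activates half of what remains of $Z$, so $Z$ reaches only $3/4$. Seeding half of $Y$ early can therefore reduce the spread.

**Contributions and overview.** Section 3 proves the theorem under the premise used in [5], with no further restriction on the network, the overlaps or the number of iterations. Section 4 treats joint diffusion. We do not prove the theorem for that process, because it is false there (Section 4.1). We prove it instead for a corrected synchronous update (Section 4.2). We then derive an approximation guarantee for the original joint process at convergence, when the coefficients entering each group sum to less than 1 (Section 4.3). Section 3 does not depend on Section 4.

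## 2. BACKGROUND

**Diffusion models.** Kempe, Kleinberg and Tardos [6] proved submodularity for the independent cascade and linear threshold models. Mossel and Roch [8] extended it to threshold models with monotone submodular local functions, and Chen [3] extended that result to higher-order differences. These models are random and have binary states, whereas CGD is deterministic and fractional. We know of no earlier proof for CGD other than the one in [5]. Our corrected update leads to a product equation of the kind used for individuals by Aggarwal, Khan and Yan [1].

**Closure properties.** The facts behind our identity are classical. Concave functions of non-negative modular functions are submodular (see [2]), and products of non-negative, non-increasing supermodular functions are supermodular (see Topkis [11]). More general composition theorems appear in [4, 10]. We claim no novelty for these facts, and we prove the case we need directly.

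**Greedy selection.** The only result we use without proof is due to Nemhauser, Wolsey and Fisher [9], and it is needed only for the corollaries. If $F$ is monotone and submodular and $F(\emptyset)=0$, then $l$ greedy additions produce a set of value at least $(1-1/e)\max_{|S|=l}F(S)$. Optimizing a submodular bound on a non-submodular influence, as in Section 4.3, is the sandwich idea of Lu, Chen and Lakshmanan [7].

## 3. CGD WITH INDEPENDENT SEEDS

### 3.1 Modeling

Let $V$ be a set of $n$ individuals and $M$ a family of $m$ groups, which may overlap. We write $x_+=\max(x,0)$ and $S+g=S\cup\{g\}$.

**Parameters.** The individuals form a weighted directed graph in which the weight entering each node is at most 1. From this graph, [5] derives two quantities.

- The inter-group weight $w_{AB}$ is obtained by adding $|A\cap B|$ to the weight of the edges from $A\setminus B$ to $B\setminus A$, and dividing the sum by $|B|$.
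- The cohesion $\rho_B$ is the share of the weight entering members of $B$ that comes from $B$. We take it to be 0 if no weight enters.

For a success probability $p$ with all $p\rho_B<1$, the *transmission coefficients* are
$$c_{AB}=\frac{p\,w_{AB}}{1-p\rho_B}\quad(A\ne B),\qquad c_{BB}=0 .$$
A seed $g$ starts with an active fraction $a_g\in[0,1]$. This is its budget, measured in individuals convinced, multiplied by an escalation factor $\beta_g$, divided by $|g|(1-p\rho_g)$, and capped at 1. The number $l$ of groups to be chosen is fixed and each gets an equal budget, so $a_g$ does not depend on the other seeds.

**Diffusion.** Each group $A$ has a *progress fraction* $\lambda_A$, initially $a_A$ for seeds and 0 otherwise. Let $s_A$, initially 0, be the part that has already made its activation attempts. Then $\delta_A=\lambda_A-s_A$ is the newly active part. When $A$ *fires*, $s_A$ grows by $\delta_A$ and each group $B$ is updated by
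$$\lambda_B\leftarrow\min\bigl(1,\ \lambda_B+c_{AB}\delta_A(1-\lambda_B)\bigr). \tag{1}$$
Equivalently, $1-\lambda_B$ is multiplied by $(1-c_{AB}\delta_A)_+$. This is Equation 3 of [5], read according to its accompanying description.

We consider two schedules. In a *synchronous* step, as in the text of [5], all groups fire using the values $\delta_A$ from the start of the step. In a *largest-first* step, which is our reading of their Algorithm 1, only one group with the largest $\delta_A$ fires. The process runs for $t$ steps. The fractions are non-decreasing and bounded, so we also allow $t=\infty$.

**Final influence.** The influence of a vector $\lambda\in[0,1]^M$ is
$$I(\lambda)=\sum_{v\in V}\Bigl(1-\prod_{h\ni v}(1-\lambda_h)\Bigr). \tag{2}$$
When we expand the products, the monomial $\lambda_{h_1}\cdots\lambda_{h_j}$ gets the coefficient $(-1)^{j+1}|h_1\cap\dots\cap h_j|$. Thus (2) is the inclusion-exclusion formula of [5, Equation 4].

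**Independent seeds.** Let $\lambda^g$ be the final vector when $g$ is the only seed. The premise in the proof of [5, Theorem 5] is that $\lambda_h^{S+g}=\min(1,\lambda_h^S+\lambda_h^g)$ for $g\notin S$. Starting from $\lambda^\emptyset=0$, this gives $\lambda_h^S=\min(1,\sum_{g\in S}\lambda_h^g)$. The final influence is then
$$F_{\rm ind}(S)=n-\sum_{v\in V}\ \prod_{h\ni v}\Bigl(1-\sum_{g\in S}\lambda_h^g\Bigr)_+ . \tag{3}$$

### 3.2 The Most Influential Groups

**Problem 1.** Given an integer $l\le m$, find a set of $l$ groups with the largest final influence.

Call a function $u:2^M\to\mathbb R$ *good* if, for every $g$, its drop $\Delta_gu(S)=u(S)-u(S+g)$ is non-negative and non-increasing in $S$. This says exactly that $-u$ is monotone and submodular. Sums of good functions are good.

**Lemma 1.** *If $u_1,\dots,u_k$ are good, then so is $Q=\prod_j(u_j)_+$.*

**Proof.** Put $q_j=(u_j)_+$. Replace $S$ by $S+g$ in one factor at a time. Since $x_+-(x-y)_+=\min(x_+,y)$ for $y\ge0$, we get
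$$\Delta_gQ(S)=\sum_{j=1}^k\ \min\bigl(q_j(S),\Delta_gu_j(S)\bigr)\prod_{i<j}q_i(S+g)\prod_{i>j}q_i(S).$$
Every factor on the right is non-negative and non-increasing in $S$. ∎

**Theorem 1.** *The final influence $F_{\rm ind}$ of CGD with independent seeds is monotone and submodular.*

**Proof.** The function $S\mapsto1-\sum_{g\in S}\lambda_h^g$ is good, since its drop is $\lambda_h^g$ if $g\notin S$ and 0 otherwise. By Lemma 1, each product in (3) is good, and hence so is their sum. ∎

The proof uses only that $\lambda_h^g\ge0$. It therefore holds for every $t$, for both schedules, and for any other way of computing the single-seed fractions. Since $F_{\rm ind}(\emptyset)=0$, the theorem of [9] applies.

**Corollary 1.** *With independent seeds, the greedy algorithm approximates Problem 1 within a factor $1-1/e$.*

## 4. CGD WITH JOINT DIFFUSION

Let $F_{\rm joint}(S)=I(\lambda)$, where $\lambda$ is the outcome of a single run of (1) started from all the seeds in $S$.

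### 4.1 Failure of Submodularity

**Theorem 2.** *$F_{\rm joint}$ need not be submodular, even for disjoint groups arranged in a path. This holds for the synchronous schedule with any $2\le t\le\infty$, and for the largest-first schedule with any $4\le t\le\infty$.*

**Proof.** *Synchronous schedule.* Take disjoint groups $X,Y,Z$ of sizes $1,2,1$. The member of $X$ has an edge of weight 1 to each member of $Y$. Each member of $Y$ has an edge of weight $1/2$ to the member of $Z$. All cohesions are 0, and the only non-zero coefficients are $c_{XY}=c_{YZ}=p$. Give each seed the budget for one individual, with escalation factor 1. Then $a_X=a_Z=1$ and $a_Y=1/2$.

Adding $Z$ as a seed raises $\lambda_Z$ to 1 and changes nothing else, so its gain is $1-\lambda_Z$. From the seed set $\{X\}$, the group $Y$ fires the amount $p$ in step 2. From $\{X,Y\}$, it fires $1/2$ in step 1 and $p/2$ in step 2. The gains of $Z$ at these two sets are therefore
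$$1-p^2\qquad\text{and}\qquad(1-p/2)(1-p^2/2).$$
The second exceeds the first by $p(p^2+2p-2)/4$, which is positive for $\sqrt3-1<p\le1$. This violates submodularity.

*Largest-first schedule.* Take singleton groups on a path $W\to X\to Y\to Z$ with weights $0.05,\,1,\,1$, and let $p=1$. Choose the budget and escalation factors so that $a_W=1$, $a_X=0.48$ and $a_Y=0.5$. The table lists three runs, omitting the firings of $Z$, which change no progress fraction. Each run reaches its final fractions within four steps.

| Seeds | Firing order | $(\lambda_W,\lambda_X,\lambda_Y,\lambda_Z)$ | $F_{\rm joint}$ |
|---|---|---|---|
| $\{W\}$ | $W,X,Y$ | $(1,\ 0.05,\ 0.05,\ 0.05)$ | $1.15$ |
| $\{X,Y\}$ | $Y,X,Y$ | $(0,\ 0.48,\ 0.74,\ 0.62)$ | $1.84$ |
| $\{W,X,Y\}$ | $W,X,Y$ | $(1,\ 0.506,\ 0.753,\ 0.753)$ | $3.012$ |

The gain of $W$ is $1.15$ at $\emptyset$ and $1.172$ at $\{X,Y\}$. ∎

With $p=1$, the first network also violates monotonicity: $F_{\rm joint}(\{X\})=4$, while $F_{\rm joint}(\{X,Y\})=15/4$.

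For $p=1$ and every finite $t\ge2$, that network remains a counterexample if $\delta_A$ in (1) is instead read as $\lambda_A-\lambda_B$. From $\{X\}$, the fraction $\lambda_Z$ still reaches 1 in two steps. From $\{X,Y\}$, we have $1/2\le\lambda_Z\le\lambda_Y$ after every step, so $1-\lambda_Z$ at most halves in each step and stays positive.

### 4.2 A Corrected Diffusion Model

In both counterexamples, the effect of a group depends on how its activation is split into installments. To remove this dependence, replace $c_{AB}$ in (1) by
$$\frac{c_{AB}}{1-c_{AB}s_A},$$
where $s_A$ is taken before the firing. Skip the update if $c_{AB}s_A\ge1$. The first installment of each group acts exactly as before. Let $F_{\rm cor}$ be the final influence of joint diffusion with this update under the synchronous schedule.

**Theorem 3.** *For every network and every $t\le\infty$, the corrected influence $F_{\rm cor}$ is monotone and submodular.*

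**Proof.** A firing of $A$ now multiplies $1-\lambda_B$ by $(1-c_{AB}(s_A+\delta_A))_+/(1-c_{AB}s_A)$. Over all firings of $A$ so far, these factors telescope to $(1-c_{AB}s_A)_+$. Let $\lambda^{(i)}$ be the vector after $i$ steps and let $b=\lambda^{(0)}$. After step $i+1$ we have $s=\lambda^{(i)}$. Hence $\lambda^{(i+1)}=\Phi(\lambda^{(i)})$, where
$$1-\Phi_B(z)=(1-b_B)\prod_A(1-c_{AB}z_A)_+ . \tag{4}$$
As a function of $S$, each $1-b_B=1-a_B\mathbf 1[B\in S]$ is good. If every $1-\lambda_A^{(i)}$ is good, then so is every $1-c_{AB}\lambda_A^{(i)}$, and Lemma 1 shows that every $1-\lambda_B^{(i+1)}$ is good. Goodness passes to limits. Applying Lemma 1 to the products in (2) finishes the proof. ∎

### 4.3 The Most Influential Groups under the Original Update

**Theorem 4.** *Suppose that $0<\kappa<1$ and $\sum_Ac_{AB}\le\kappa$ for every $B$. Let $t=\infty$. Then, with either schedule for $F_{\rm joint}$ and for every $S$,*
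$$(1-\kappa)F_{\rm cor}(S)\le F_{\rm joint}(S)\le F_{\rm cor}(S).$$

**Proof.** Fix $S$, and let $\mu$ be the limit of the corrected process. The map $\Phi$ is continuous and order-preserving on $[0,1]^M$, and $\mu$ is the limit of its iterates from 0. Hence $\Phi(\mu)=\mu$, and $\mu\le z$ whenever $\Phi(z)\le z$.

In the original process the cap is never needed, since $c_{AB}<1$. So at all times
$$1-\lambda_B=(1-b_B)\prod_A\prod_\delta(1-c_{AB}\delta), \tag{5}$$
where $\delta$ ranges over the amounts fired by $A$ so far. These amounts sum to $s_A$.

*Upper bound.* The inner product in (5) is at least $1-c_{AB}s_A$, so $\lambda\le\Phi(s)$. Initially $\lambda=b\le\mu$. If $\lambda\le\mu$ before a step, then $s\le\mu$ after it, and so $\lambda\le\Phi(\mu)=\mu$ again. Since $I$ is order-preserving, the upper bound follows.

*Lower bound.* Both schedules fire the largest $\delta_A$ in every step, and the total amount fired is at most $m$. Thus $s$ and $\lambda$ have the same limit, which we now call $\lambda$. Fix $B$ and put $y=\sum_Ac_{AB}\lambda_A\le\kappa$. By (5),
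$$1-\lambda_B\le(1-b_B)e^{-y}\le\frac{1-b_B}{1+y}.$$
The function $\psi(x)=x/(1-\kappa+\kappa x)$ is increasing and concave on $[0,1]$, and it fixes 0 and 1. Applying it to vectors coordinatewise, we obtain
$$\begin{aligned}\psi(\lambda_B)&\ge b_B+(1-b_B)\,\psi\bigl(y/(1+y)\bigr)\\&=b_B+(1-b_B)\,\kappa\,\psi(y/\kappa)\\&\ge b_B+(1-b_B)\sum_Ac_{AB}\psi(\lambda_A)\ \ge\ \Phi_B(\psi(\lambda)).\end{aligned}$$
The first line uses monotonicity and concavity. The second holds because $\psi(y/(1+y))$ and $\kappa\psi(y/\kappa)$ both equal $y/(1-\kappa+y)$. The third uses Jensen's inequality, with weights $c_{AB}/\kappa$ and the remaining weight at 0, and then $1-\prod(1-x_A)\le\sum x_A$.

It follows that $\mu\le\psi(\lambda)\le\lambda/(1-\kappa)$. Finally, the identity $1-\prod_j(1-z_j)=\sum_jz_j\prod_{i<j}(1-z_i)$ shows that $I(\theta z)\ge\theta I(z)$ for $\theta\in[0,1]$. Hence $I(\lambda)\ge I((1-\kappa)\mu)\ge(1-\kappa)I(\mu)$. ∎

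**Corollary 2.** *Under the hypotheses of Theorem 4, the greedy algorithm applied to $F_{\rm cor}$ approximates Problem 1 for $F_{\rm joint}$ within a factor $(1-\kappa)(1-1/e)$. For disjoint groups and $0<p<1$, one may take $\kappa=p$.*

**Proof.** Let $G$ be the greedy set and let $O$ be optimal for $F_{\rm joint}$. By Theorems 3 and 4 and [9],
$$F_{\rm joint}(G)\ge(1-\kappa)F_{\rm cor}(G)\ge(1-\kappa)(1-1/e)F_{\rm cor}(O)\ge(1-\kappa)(1-1/e)F_{\rm joint}(O).$$
The weight entering $B$ from outside is at most $(1-\rho_B)|B|$. For disjoint groups this gives $\sum_{A\ne B}w_{AB}\le1-\rho_B$, and so $\sum_Ac_{AB}\le p(1-\rho_B)/(1-p\rho_B)\le p$. ∎

## 5. CONCLUSION AND FUTURE WORK

With independent seeds, one identity gives both the monotonicity and the submodularity of CGD. With joint diffusion both can fail, and the same identity recovers them for a corrected synchronous update.

We leave two questions open for the original joint process. Theorem 2 invalidates the argument for the $1-1/e$ guarantee of the greedy algorithm in [5], but it does not determine that algorithm's true approximation ratio. Also, our synchronous counterexample needs $p>\sqrt3-1$, and we do not know whether synchronous diffusion on disjoint groups is submodular for all sufficiently small $p$.
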